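# Control from One Histogram: Convergence Time and Storage of Pure Learning in Energy Harvesting Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a multihop energy harvesting network can be run by *pure learning*. Such a controller sees the current state and one empirical distribution of past states, and it never reads a queue or a battery. We consider finitely many i.i.d. states, polytope action sets, and outages that lose data in proportion to the missing energy. If no sample is ever discarded, a utility gap of $\epsilon$ takes time $\tilde\Theta(\epsilon^{-2})$ and storage $\tilde\Theta(\epsilon^{-1})$. Forgetting does polynomially better: the optimal time is $\tilde\Theta(\epsilon^{-4/3})$ and the optimal storage is $\tilde\Theta(\epsilon^{-1/3})$. One bias-corrected windowed controller attains both. The upper bounds need a regularity condition, which holds for almost every state distribution under standard utilities. The lower bounds need one node whose energy is scarce in a precise sense. They hold for arbitrary nonlinear, time-varying rules, even rules that know the distribution. The obstruction is a discrete Lévy area of the state sequence, which no histogram can detect.

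## I. Introduction

The controller of an energy harvesting network has two sources of information: the statistics of its environment, and the levels of its queues and batteries. Queue-based algorithms such as ESA [2] use the second. Huang's algorithm LEM [1], which builds on dual learning [3], combines the two. To algorithms that use only the first, [1] attributes a convergence time of $\Theta(1/\epsilon^2)$, the number of samples needed to estimate a distribution to accuracy $\epsilon$.

In this paper, we examine this last baseline. Does a controller that only learns really need that long to deliver near-optimal utility, and how large must its batteries be?

Many previous works act on estimated statistics. The schemes in [4] and [5] allocate energy from estimates of the harvest. In [6], a switch is stabilized by learning a service rate without consulting backlogs. For online linear programming, [7] gives $O(\sqrt T)$ regret for dual learning that ignores past decisions, and nearly logarithmic regret when the remaining resources are fed back. For one queue with feedback and a piecewise linear rate-power curve, [8] obtains convergence time $O(\epsilon^{-1}\log(1/\epsilon))$ and backlog $O(\log(1/\epsilon))$. Short sample windows are combined with queue feedback in [9] in order to follow changing statistics. Storage policies that spend a weighted sum of recent arrivals are studied in [10].

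However, these works do not determine the best performance obtainable from an empirical distribution alone. To our knowledge, that question has not been posed. Our contributions are as follows, with $\tilde O$ and $\tilde\Theta$ hiding logarithmic factors.

- We give a pure learning controller, Windowed Plug-in Control (WPC), for multihop networks with polytope action sets. At every regular distribution, it has convergence time $\tilde O(\epsilon^{-4/3})$ with batteries and buffers of size $\tilde O(\epsilon^{-1/3})$.
- We prove that no pure learning controller improves either exponent if the network has a critical node (Assumption 2).
- Under the same two conditions, the exponents for controllers that never discard a sample are $2$ and $1$. The baseline in [1] is therefore correct for this subclass only. Discarding data helps even though the environment is stationary.

Two ingredients are classical: the jackknife [12], and Lévy's stochastic area [13]. Our converse tests a policy against variables that depend on the future, in the spirit of information relaxation duality [14].

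Section II describes the model, Section III the algorithm, and Section IV the results. Section V works out an example, and Section VI concludes. Proofs are in the appendices.

## II. The System Model

### A. Traffic, Transmission and Harvesting

The network is a finite directed graph operating in slotted time. The states $z(t)\in\{1,\dots,M\}$ are i.i.d., with probabilities $\pi_m>0$. State $m$ specifies all channels and the harvestable energy $h_n^m$ of each node $n$.

An action $x=(R,P,\mu,e)$ in state $m$ consists of:

- admissions $R_f\in[0,R_{\max}]$ for each source–destination flow $f$;
- harvests $e_n\in[0,h_n^m]$;
- link powers $P_{[n,n']}\ge0$ and rates $\mu^{(d)}_{[n,n']}\ge0$ for each destination $d\neq n$, with $(P,\mu)$ in a nonempty polytope $\mathcal C_m$.

We assume that $\mathcal C_m$ is closed under lowering a rate, and under multiplying the power and rates of one link by a common factor in $[0,1]$. We also assume $\sum_d\mu^{(d)}_{[n,n']}\le\kappa P_{[n,n']}$ for a constant $\kappa$. Write $P_n=\sum_{n'}P_{[n,n']}\le P_{\max}$. The actions in state $m$ form a polytope $\mathcal X_m$ containing $0$.

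### B. Queueing Dynamics

Node $n$ has a battery with level $E_n(t)$, and a data queue for each destination $d\ne n$. All of them start empty and have capacity $B\le\infty$. We index batteries and data queues together by $j$.

Let $a_j^+(x)$ and $a_j^-(x)$ be the nominal inflow and outflow of $j$. For a battery they are $e_n$ and $P_n$. For a data queue they are the admissions plus incoming rates, and the outgoing rates. They are linear in $x$ and bounded by a constant $\bar a$. Put $a=a^+-a^-$.

In slot $t$, the controller observes $z(t)$ and *requests* $x(t)\in\mathcal X_{z(t)}$. Batteries evolve as

$$E_n(t+1)=\min\{[E_n(t)-P_n(t)]^++e_n(t),\,B\}.$$

Each data queue releases the smaller of its content and $a_j^-$, without exceeding any requested link rate. Power is spent even if there is too little data to send. If $E_n(t)<P_n(t)$, node $n$ scales its powers by $E_n(t)/P_n(t)$. That fraction of its released data gets through on each link, and the rest is dropped. Arrivals join after departures, and data exceeding the capacity is dropped.

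### C. Utility Maximization

Let $U(r)=\sum_fU_f(r_f)$, where each $U_f$ is increasing, concave and $C^1$ on $[0,R_{\max}]$. A *static policy* is a vector $\mathbf x=(x_1,\dots,x_M)\in\mathcal X=\prod_m\mathcal X_m$. Let $A(\mathbf x)$ be the matrix with columns $a(x_m)$, and let $r(\mathbf x,p)=\sum_mp_mR(x_m)$. The static problem for a distribution $p$ is

$$\max\ U(r(\mathbf x,p))\quad\text{s.t.}\quad A(\mathbf x)p=0,\quad \mathbf x\in\mathcal X.\tag{1}$$

Let $U^*$ be its value at $p=\pi$, and let $r^*$ be an optimal rate vector.

Let $D_f(T)$ be the amount of flow $f$ delivered in the first $T$ slots. The *utility gap* and the *convergence time* are

$$\Delta(T)=U^*-U(\mathbb E D(T)/T),\qquad T_\epsilon=\inf\{T_0:\ \Delta(T)\le\epsilon\ \text{ for all }T\ge T_0\}.$$

### D. Pure Learning

**Definition 1.** A *pure learning controller* fixes in advance sample sets $W_t\subseteq\{0,\dots,t-1\}$ and requests

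$$x(t)=F_t(z(t),H_t),$$

where $H_t$ is the histogram of $(z(u))_{u\in W_t}$. The maps $F_t$ are arbitrary, and may depend on a random seed independent of the states. The controller is *cumulative* if $W_t=\{0,\dots,\tau_t-1\}$ with $\tau_t$ nondecreasing. $\Diamond$

Cumulative controllers include one-shot learning, periodic updating and use of the full history. Sliding windows are pure learning but are not cumulative.

### E. Discussion of the Model

Some restriction like Definition 1 is necessary, because a controller that keeps the *ordered* history can compute every queue level.

Our model follows [1], with three differences.

1. Action sets are polytopes. This corresponds to finitely many power levels with time sharing inside a slot. Strictly concave rate-power curves lead to different storage laws [11] and are not treated here.
2. An outage in [1] destroys all of the node's packets in that slot. Our upper bounds use the proportional rule above. Our lower bounds hold under either rule.
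3. Convergence in [1] is a hitting time of the optimal multiplier. A pure learning controller need not maintain a multiplier, so we measure achieved time averages, as in [8]. Our times should not be compared numerically with that of LEM.

## III. Algorithm Design via Forgetting

### A. Design Approach

Fix a map $\phi$ that assigns to each distribution $p$ an optimal solution of (1), and put $A_*=A(\phi(\pi))$. Let $\hat p_t$ be the empirical distribution of the first $t$ states. The *plug-in rule* requests $x(0)=0$ and, for $t\geq 1$, $x(t)=\phi(\hat p_t)_{z(t)}$.

Suppose instead that time is cut into frames of $w$ slots, and that each frame uses only the preceding one. Let $p$ and $p'$ be the empirical distributions of two consecutive frames. Since $A(\phi(p))p=0$, the net inflow during the second frame is

$$wA(\phi(p))p'=wA_*(p'-p)+w[A(\phi(p))-A_*](p'-p).$$

The first term has size $\sqrt w$, but it *telescopes* over frames. The estimation error made in one frame thus spends the surplus of the frame before.

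The second term has size $O(1)$. Once its mean is removed, it accumulates like a random walk with one step per frame. Over $T$ slots, the queues then move by about $\sqrt w+\sqrt{T/w}$, which is $T^{1/4}$ at $w=\sqrt T$. We remove the mean with the jackknife.

### B. Windowed Plug-in Control

Let $\mathbf 1_m$ be the $m$th unit vector. For an empirical distribution $p$ of $w\geq 2$ samples, define

$$p^{-m}=\frac{wp-\mathbf 1_m}{w-1},\qquad \tilde\psi(p)=w\phi(p)-(w-1)\sum_{m:\,p_m>0}p_m\,\phi(p^{-m}).$$

Set $\psi(p)=\tilde\psi(p)$ if this point lies in $\mathcal X$, and $\psi(p)=\phi(p)$ otherwise.

**WPC with frame length $w$:** Let $p^{(k)}$ be the empirical distribution of frame $k=\{kw,\dots,(k+1)w-1\}$.

- **Start-up:** In frame $0$, use the plug-in rule.
- **Control:** In frame $k\ge1$, request $x(t)=\psi(p^{(k-1)})_{z(t)}$. $\Diamond$

### C. Remarks on WPC

WPC needs neither $\pi$ nor $B$. After start-up, it solves at most $M+1$ static problems per frame.

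Its estimate of $\pi$ never becomes $\epsilon$-accurate. With the frame length chosen below, the error stays near $\epsilon^{1/3}$ forever. The utility gap is much smaller because successive errors cancel.

## IV. Performance Analysis

### A. Assumptions

The upper bounds use the following condition.

**Assumption 1 (regularity).** On a neighborhood of $\pi$ in the simplex, $\phi$ is $C^\infty$ and takes values in the relative interior of a single face of $\mathcal X$. $\Diamond$

**Lemma 1.** Suppose each $U_f'$ is semialgebraic, as for linear utilities and $\log(1+r)$. Let $\phi(p)$ be the optimal solution of least norm. Then Assumption 1 holds for all $\pi$ outside a closed set of measure zero. $\Diamond$

*Proof.* See Appendix A.

The lower bounds use a condition on prices. Put $\beta=\nabla U(r^*)$. An optimal static policy also maximizes the linear objective $\beta\cdot r(\mathbf x,\pi)$. Relaxing the battery constraints to nonnegative net inflow leaves this maximum unchanged, because harvests can be lowered. Linear programming duality therefore gives prices $\upsilon$ and $\nu\ge0$ such that

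$$\mathcal L(x)=\beta\cdot R-\upsilon\cdot a_{\rm data}(x)+\nu\cdot a_{\rm bat}(x),\qquad g_m=\max_{\mathcal X_m}\mathcal L,\qquad \sum_m\pi_mg_m=\beta\cdot r^*.\tag{2}$$

**Assumption 2 (critical node).** For some such prices, there are a node $n$ with $\nu_n>0$, two states labeled $1$ and $2$, and numbers $\alpha_1<0$ and $\alpha_2\ne\alpha_1$ with the following property. For $m=1,2$, every maximizer of $\mathcal L$ on $\mathcal X_m$ has $e_n-P_n=\alpha_m$. $\Diamond$

For instance, suppose that the energy of node $n$ has a positive price and that some channel state is good enough to force a definite power level. Assumption 2 then holds if this channel state occurs with two different harvests at $n$, one of them below that power.

### B. Performance Results

Constants depend only on the network, $U$, $\pi$ and $\phi$.

**Theorem 1.** Under Assumption 1, there are constants $C$ and $w_0$ such that the following hold for all $T\ge1$.

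(a) If $w\ge w_0$ and $B\ge C\sqrt{w\log w}$, then WPC satisfies
$$\Delta(T)\le C\sqrt{w\log w}\,\Big(\frac1T+\frac1{w^2}\Big).$$

(b) If $L\ge2$ is an integer and $B\ge C\sqrt{L\log L}$, then the plug-in rule satisfies
$$\Delta(T)\le C\sqrt{L\log L}\,\Big(\frac1T+\frac1L\Big).\quad\Diamond$$

*Proof.* See Appendix B.

**Theorem 2.** Under Assumption 2, there are constants $c>0$ and $L_0$ such that the following hold for every pure learning controller, even one designed with knowledge of $\pi$, $B$ and $L$.

(a) For any capacity and every integer $L\ge L_0$,
$$\max_{L\le T\le2L}T\Delta(T)\ge \frac{c\,L^{1/4}}{\log L}.$$

(b) If the capacity is at most $B$, where $2\le B<\infty$, then
$$\liminf_{T\to\infty}\Delta(T)\ge\frac{c}{B^3\log B}.$$

(c) For a cumulative controller, these bounds improve to $c\sqrt{L/\log L}$ and $c/(B\sqrt{\log B})$, respectively. $\Diamond$

*Proof.* See Appendix C.

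**Corollary 1.** Suppose both assumptions hold, and put $\ell=\log(1/\epsilon)$. As $\epsilon\to0$, the least convergence time, and the least capacity for which $T_\epsilon<\infty$, lie between the following orders.

| Class | Convergence time | Capacity |
|---|---|---|
| Cumulative | $\epsilon^{-2}\ell^{-1}$ and $\epsilon^{-2}\ell$ | $\epsilon^{-1}\ell^{-1/2}$ and $\epsilon^{-1}\ell$ |
| All pure learning | $\epsilon^{-4/3}\ell^{-4/3}$ and $\epsilon^{-4/3}\ell^{2/3}$ | $\epsilon^{-1/3}\ell^{-1/3}$ and $\epsilon^{-1/3}\ell^{2/3}$ |

In each row, one controller attains both upper bounds. $\Diamond$

*Proof.* In Theorem 1, take $w=\lceil C'\epsilon^{-2/3}\ell^{1/3}\rceil$ and $L=\lceil C'\epsilon^{-2}\ell\rceil$ with $C'$ large. For the lower bounds on time, apply Theorem 2 with $L=\max(T_\epsilon,L_0)$, so that $\max_{L\le T\le 2L}T\Delta(T)\le2L\epsilon$. The lower bounds on capacity follow from $\liminf_T\Delta(T)\le\epsilon$. ∎

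Taking $C'=1$ gives a gap of $O(\epsilon)$ with the same orders, and requires no knowledge of $\pi$. The storage exponent $1/3$ is below every exponent stated for LEM in [1], all of which exceed $1/2$, although the hypotheses differ.

Parts (a) and (b) of Theorem 2 extend further. Their proof uses only the power request of the critical node, and the key identity (10) is linear in that request. They therefore also hold when the request is a *sum* of terms, each depending on $z(t)$ and the histogram of its own sample set. This covers affine functions of exponentially weighted averages.

## V. An Example

Take one link of the kind simulated in [1], with $U(r)=\log(1+r)$ and $R_{\max}=2$. The power is $P\in[0,1]$. The rate is at most $2P$ in a good channel and at most $P$ in a bad one. The harvest $h$ is $0$ or $2$, and all four states have positive probability. Let $\gamma$ be the probability of a good channel and $\bar h$ the mean harvest. Suppose $\gamma<\bar h<1$.

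Since $\mu\le P+\mathbb 1\{\text{good}\}$, the throughput is at most $\bar h+\gamma$. A static policy attains this value as follows. It sets $R=\bar h+\gamma$ and $e=h$. It uses $(P,\mu)=(1,2)$ in good slots, and $P=\mu=(\bar h-\gamma)/(1-\gamma)$ in bad slots. If $\phi$ is given by these formulas on $\{\gamma<\bar h<1\}$, then Assumption 1 holds at every distribution considered here.

The prices $\upsilon=\nu=\beta$ give $\mathcal L=\beta(\mu+e-P)$ and satisfy (2). In the two good states, every maximizer has $P=1$ and $e=h$. Assumption 2 thus holds with $\alpha_1=-1$ and $\alpha_2=1$, and Corollary 1 applies.

For comparison, consider a controller that reads the battery. It admits and harvests everything, transmits in all good slots, and transmits in a bad slot when $E(t)\ge B/2$. The battery drifts toward $B/2$ from both sides, so the exponential drift bound [8, Lemma 4] gives $\Delta(T)=O(B/T+e^{-cB})$. Up to logarithms, the time exponents on this link are therefore $2$ for cumulative learning, $4/3$ for pure learning, and at most $1$ with feedback.

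## VI. Conclusion

For regular networks with polytope action sets and a critical node, we have found the optimal time and storage exponents of pure learning. They are $4/3$ and $1/3$, and they cannot be reached by cumulative learning. The logarithmic factors remain open. So does the performance of controllers that combine two or more histograms nonlinearly.

## Appendix A – Proof of Lemma 1

The optimal set of (1) is nonempty, compact and convex, so $\phi$ is well defined. A feasible $\mathbf x$ is optimal exactly when

$$\nabla U(r(\mathbf x,p))\cdot\big(r(\mathbf x',p)-r(\mathbf x,p)\big)\le0\quad\text{for all feasible }\mathbf x'.$$

By the Tarski–Seidenberg theorem, $\phi$ is therefore semialgebraic.

We use two standard facts [15]. A semialgebraic map on the simplex is $C^\infty$ outside a closed semialgebraic set of lower dimension. The boundary of a semialgebraic subset of the simplex also has lower dimension.

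The preimages under $\phi$ of the relative interiors of the faces of $\mathcal X$ form a finite semialgebraic partition of the simplex. Remove their boundaries, the boundary of the simplex, and the nonsmooth set. Assumption 1 holds at every remaining point. ∎

## Appendix B – Proof of Theorem 1

Below, $C$ may change from line to line, and $w$ is sufficiently large.

**Lemma 2.** For every distribution $p$, we have $\|\phi(p)-\phi(\pi)\|\le C\|p-\pi\|$. For every empirical distribution $p$ of $w$ samples,

$$\|\psi(p)-\phi(p)\|\le C\big(w^{-1}+\|p-\pi\|^2\big).\tag{3}$$

Moreover,

$$\|\mathbb E\psi(\hat p_w)-\phi(\pi)\|\le Cw^{-2}.\tag{4}$$

*Proof.* Take a closed ball $\mathcal V$ around $\pi$ whose double lies in the neighborhood of Assumption 1. Outside $\mathcal V$, the first two claims hold because $\mathcal X$ is bounded. Inside $\mathcal V$, the first follows from smoothness.

Let $p\in\mathcal V$. We have $\|p^{-m}-p\|\le2/(w-1)$ and $\sum_mp_mp^{-m}=p$. The linear terms therefore cancel in the Taylor expansion of

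$$\tilde\psi(p)-\phi(p)=-(w-1)\sum_mp_m[\phi(p^{-m})-\phi(p)],$$

and this difference is $O(1/w)$.

The point $\tilde\psi(p)$ is an affine combination of points in the face of Assumption 1. Also, $\phi(\mathcal V)$ is a compact subset of the relative interior of that face. Hence $\tilde\psi(p)$ belongs to the face, so $\psi=\tilde\psi$ on $\mathcal V$. This proves (3).

For (4), expand $\phi$ at $\pi$ to degree five. The remainder is $O(\|p-\pi\|^6)$ on the whole simplex. The moments of $\hat p_w-\pi$ of degrees one to five are polynomials in $1/w$ without constant term, and $\mathbb E\|\hat p_w-\pi\|^6=O(w^{-3})$. Thus, for fixed vectors $b_1$ and $b_2$,

$$\mathbb E\phi(\hat p_w)=\phi(\pi)+b_1/w+b_2/w^2+O(w^{-3}).$$

Deleting a uniformly chosen sample leaves $w-1$ i.i.d. samples, so

$$\mathbb E\tilde\psi(\hat p_w)=w\,\mathbb E\phi(\hat p_w)-(w-1)\,\mathbb E\phi(\hat p_{w-1})=\phi(\pi)+O(w^{-2}).$$

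Finally, $\psi-\tilde\psi$ is $O(w)$ and vanishes unless $\hat p_w\notin\mathcal V$. That event has exponentially small probability. ∎

For an interval $I$ of slots, define

$$\operatorname{osc}(I)=\max_{J}\Big\|\sum_{t\in J}a(x(t))\Big\|_\infty,$$

where $J$ ranges over the subintervals of $I$.

**Lemma 3.** (a) Under the plug-in rule, each interval of $L\ge2$ slots has $\operatorname{osc}\le C\sqrt{L\log L}$ with probability at least $1-L^{-3}$.

(b) Under WPC, each block of $w$ consecutive frames has $\operatorname{osc}\le C\sqrt{w\log w}$ with probability at least $1-w^{-2}$.

*Proof.* (a) Since $A_*\pi=0$, Lemma 2 gives, for $t\ge1$,

$$a(x(t))=A_*(\mathbf 1_{z(t)}-\pi)+O(\|\hat p_t-\pi\|).$$

By Hoeffding's inequality and a union bound, the following hold together with probability at least $1-L^{-3}$. The first term sums to at most $C\sqrt{L\log L}$ on every subinterval, and $\|\hat p_t-\pi\|\le C\sqrt{(\log L)/t}$ for every $t\ge1$ in the interval. The sum of $t^{-1/2}$ over these slots is at most $2\sqrt L$, which proves (a).

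(b) For $k\ge1$, write $p=p^{(k-1)}$ and $p'=p^{(k)}$. Using $A(\phi(p))p=0$, the net inflow during frame $k$ is

$$wA(\psi(p))p'=wA_*(p'-p)+\Xi_k,\tag{5}$$

where

$$\Xi_k=w[A(\psi(p))-A(\phi(p))]p'+w[A(\phi(p))-A_*](p'-p).$$

By Lemma 2,

$$\|\Xi_k\|\le C\big(1+w\|p-\pi\|^2+w\|p'-\pi\|^2\big).$$

Hoeffding's inequality then shows that $\Xi_k$ is subexponential, uniformly in $w$. Since $p$ and $p'$ are independent and $A$ is linear, (4) and (5) give

$$\mathbb E\Xi_k=wA(\mathbb E\psi(p))\pi=O(1/w).$$

The $\Xi_k$ with even $k$ are independent, as are those with odd $k$. Bernstein's inequality [16, Thm. 2.8.1] says that a sum of at most $w$ independent, centered, uniformly subexponential variables exceeds $s$ in absolute value with probability at most $2\exp(-c\min(s^2/w,s))$. So, with probability at least $1-w^{-3}$, every run of consecutive $\Xi_k$ in the block has sum of norm at most $C\sqrt{w\log w}$.

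With probability at least $1-w^{-3}$, we also have

$$\Big\|\sum_{t\in J}(\mathbf 1_{z(t)}-\pi)\Big\|\le C\sqrt{w\log w}\tag{6}$$

for all intervals $J$ of length at most $w$ within the block and its preceding frame. In particular, $\|p^{(k)}-\pi\|\le C\sqrt{(\log w)/w}$ for all of these frames.

On these two events, telescoping (5) bounds the net inflow over any run of whole frames with $k\geq1$ by $C\sqrt{w\log w}$. For an interval $J$ inside a frame $k\ge1$, the net inflow is

$$A(\psi(p))\sum_{t\in J}(\mathbf 1_{z(t)}-\pi)+|J|\,[A(\psi(p))-A_*]\pi.$$

This obeys the same bound, by (6) and Lemma 2. Frame $0$ is covered by part (a) with $L=w$. The total failure probability is at most $3w^{-3}\le w^{-2}$. ∎

**Lemma 4.** Cut time into blocks of $L$ slots. Suppose each block has $\Pr\{\operatorname{osc}>\rho\}\le1/L$, where $\rho\ge1$ and $B\ge\rho+\bar a$. Then the expected amount of data admitted but not delivered in the first $T$ slots is at most $C\rho(1+T/L)$.

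*Proof.* Define nominal queues, starting at zero, by

$$\tilde Q_j(t+1)=\min\{[\tilde Q_j(t)-a_j^-(t)]^++a_j^+(t),\,B\},$$

where $a^\pm_j(t)=a_j^\pm(x(t))$. Let $s_j(t)=[a_j^-(t)-\tilde Q_j(t)]^+$ be the shortfall and $o_j(t)$ the overflow. Then

$$\tilde Q_j(T)+\sum_{t<T}o_j(t)=\sum_{t<T}\big(a_j(t)+s_j(t)\big).\tag{7}$$

Batteries coincide with their nominal queues. A real data queue receives at most $a_j^+$. By induction, its level and its overflow are at most the nominal ones. An outage at battery $j$ drops at most $\kappa s_j(t)$ data. By (7), the undelivered data is therefore at most

$$\kappa\sum_{j\text{ battery}}\ \sum_{t<T}s_j(t)+\sum_{j\text{ data}}\ \sum_{t<T}\big(a_j(t)+s_j(t)\big).\tag{8}$$

Consider a block with $\operatorname{osc}\le\rho$. We claim that each queue has total shortfall at most $\rho+\bar a$ in it.

A slot with a shortfall has no overflow and leaves the level at most $\bar a$. Until the next shortfall in the block, the level stays at most $\bar a+\rho\le B$. Hence no overflow occurs between the first shortfall $t_1$ and the last shortfall $t_2$. It follows that

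$$\sum_{t=t_1}^{t_2}s_j(t)=\tilde Q_j(t_2+1)-\tilde Q_j(t_1)-\sum_{t=t_1}^{t_2}a_j(t)\le\bar a+\rho,$$

as claimed.

Such a block, or its part before $T$, contributes at most $C\rho$ to (8). Any other block contributes at most $CL$. Taking expectations over the at most $1+T/L$ blocks proves the lemma. ∎

*Proof of Theorem 1.* Take $r^*=r(\phi(\pi),\pi)$. The static policy in force at time $t$ is independent of $z(t)$. By Lemma 2, $\|\mathbb ER(t)-r^*\|$ is at most $C/\sqrt{t+1}$ under the plug-in rule, and at most $C/w^2$ in the frames $k\ge1$ of WPC.

For (a), apply Lemmas 3(b) and 4 with $L=w^2$. For every flow $f$,

$$\mathbb ED_f(T)\ge Tr_f^*-C\sqrt{w\log w}\,(1+T/w^2).$$

The result follows because $U$ is increasing and Lipschitz. Part (b) follows in the same way from Lemma 3(a), using $\sqrt T\le\sqrt L\,(1+T/L)$ for the admission error. ∎

## Appendix C – Proof of Theorem 2

Let $n$ be the critical node. Write $E(t)=E_n(t)$ and $K=\{3,\dots,M\}$. Define the *ideal battery increment* and its error by

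$$y(t)=\begin{cases}\alpha_{z(t)},&z(t)\in\{1,2\},\\ h_n^{z(t)}-P_n(t),&z(t)\in K,\end{cases}\qquad \delta(t)=E(t+1)-E(t)-y(t).$$

Here $P_n(t)$ is the requested power. Note that $|\delta(t)|\le C$.

### Step 1: A small gap forces the battery to follow $y$

**Lemma 5.** For every causal controller, every capacity and every $T$,

$$\mathbb E[E(T)]+\sum_{t<T}\mathbb E|\delta(t)|\le C\,(T\Delta(T)+1).$$

*Proof.* Fix $T$. On each sample path, define an action $\hat x(t)$ as follows. Its powers $\hat P$ are those actually spent, and its harvests $\hat e$ are those actually stored. Its admissions and rates count only data that is delivered within the first $T$ slots. The closure properties of $\mathcal C_m$ give $\hat x(t)\in\mathcal X_{z(t)}$, under either outage rule.

Summed over $t<T$, these actions have admissions $D(T)$, zero net inflow at each data queue, and net inflow $E_{n'}(T)$ at each battery $n'$. Put $\sigma(t)=g_{z(t)}-\mathcal L(\hat x(t))\ge0$. Concavity of $U$ and (2) give

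$$T\Delta(T)\ge T\beta\cdot r^*-\beta\cdot\mathbb ED(T)=\sum_{t<T}\mathbb E\sigma(t)+\sum_{n'}\nu_{n'}\mathbb E[E_{n'}(T)].\tag{9}$$

This bounds $\mathbb E[E(T)]$, since $\nu\ge0$ and $\nu_n>0$.

Suppose $z(t)\in\{1,2\}$. Write $\hat x(t)$ as a convex combination of vertices of $\mathcal X_{z(t)}$. The vertices that do not maximize $\mathcal L$ have total weight at most $C\sigma(t)$. Assumption 2 then gives $|\delta(t)|\le C\sigma(t)$.

Suppose $z(t)\in K$. Raising $\hat e_n$ to $h_n^{z(t)}$ is feasible, so $\nu_n(h_n^{z(t)}-\hat e_n)\le\sigma(t)$. Also, $\hat P_n=P_n(t)$ unless $E(t)<P_{\max}$. In all states, therefore,

$$|\delta(t)|\le C\sigma(t)+P_{\max}\mathbb 1\{E(t)<P_{\max}\}.$$

It remains to count the slots with a low battery. Put $J=\lceil2P_{\max}/|\alpha_1|\rceil$ and let $t\le T-J$. Suppose $E(t)<P_{\max}$ and $z(t)=\dots=z(t+J-1)=1$. Since $E(t+J)\ge0$, the errors $\delta$ in these $J$ slots sum to at least $P_{\max}$. The run of states is independent of $E(t)$, so

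$$\pi_1^JP_{\max}\Pr\{E(t)<P_{\max}\}\le C\sum_{u=t}^{t+J-1}\mathbb E\sigma(u).$$

Sum over $t$, bound the last $J$ slots trivially, and use (9). ∎

### Step 2: Test variables that a histogram cannot influence

Define

$$\eta_t=\frac{\mathbb 1\{z(t)=1\}}{\pi_1}-\frac{\mathbb 1\{z(t)=2\}}{\pi_2},\qquad \xi_t=1-\frac{\mathbb 1\{z(t)\in\{1,2\}\}}{\pi_1+\pi_2}.$$

Both are bounded and have mean zero. When $z(t)\in K$, we have $\eta_t=0$ and $\xi_t=1$.

Fix a block $I=\{t_0,\dots,t_0+L-1\}$ with $t_0\ge L\geq 8$. For a family $(\lambda_t)_{t\in I}$ and $q\ge2$, put

$$\mathsf A_q=\max_{t\in I}\|\lambda_t\|_q,\qquad \mathsf V_q=\sum_{t=t_0+1}^{t_0+L-1}\|\lambda_t-\lambda_{t-1}\|_q.$$

**Lemma 6.** For every pure learning controller and every integer $1\le w\le L$, there is a family satisfying

$$\mathbb E[\lambda_t\,y(t)]=\alpha_1-\alpha_2\quad\text{for all }t\in I,\tag{10}$$

with $\mathsf A_q\le Cq\sqrt{Lw}$ and $\mathsf V_q\le CL\sqrt{q/w}$ for all $q\ge2$. For a cumulative controller, there is also a family satisfying (10) with $\mathsf A_q+\mathsf V_q\le C\sqrt{qL}$.

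*Proof.* Condition on the seed. Split $y(t)=G_0+G$, where $G=y(t)\mathbb 1\{z(t)\in K\}$. The term $G_0$ depends only on $z(t)$, and $\mathbb E[\eta_tG_0]=\alpha_1-\alpha_2$. The term $G$ depends only on $z(t)$ and the states in $W_t$, and it is *symmetric* in the latter. Also, $\eta_tG=0$ and $\xi_tG=G$.

*General controllers.* Let $\theta(i)=(1-|i|/w)^+$. Set $\lambda_t=Y_t-\Lambda$, where

$$Y_t=\sum_{u\in I}\theta(t-u)\,\eta_u,\qquad \Lambda=\sum_{u,v\in I,\ u<v}\theta(v-u)\,(\eta_u\xi_v-\xi_u\eta_v).$$

The variable $\Lambda$ is a windowed Lévy area. It does not depend on $t$.

By independence, $\mathbb E[Y_tG_0]=\alpha_1-\alpha_2$. Each term of $\Lambda$ has a centered factor at a slot other than $t$, so $\mathbb E[\Lambda G_0]=0$. Next,

$$\mathbb E[Y_tG]=\sum_{u\in I,\ u<t}\theta(t-u)\,\mathbb E[\eta_uG].$$

To compute $\mathbb E[\Lambda G]$, consider each pair $u<v$.

- If $v>t$, the pair contributes zero, because $z(v)$ is independent of the other factors.
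- If $v<t$ and one of $u,v$ is outside $W_t$, it contributes zero for the same reason.
- If $u,v\in W_t$, exchanging $z(u)$ and $z(v)$ preserves the law and $G$, but changes the sign of $\eta_u\xi_v-\xi_u\eta_v$. The contribution is zero.
- If $v=t$, the pair contributes $\theta(t-u)\,\mathbb E[\eta_uG]$.

Thus $\mathbb E[\Lambda G]=\mathbb E[Y_tG]$, which proves (10).

For the norms, we use the following inequality [17]: martingale differences $d_i$ satisfy $\|\sum_i d_i\|_q^2\le(q-1)\sum_i\|d_i\|_q^2$ for $q\ge2$. It gives

$$\|Y_t\|_q\le C\sqrt{qw},\qquad\|Y_t-Y_{t-1}\|_q\le C\sqrt{q/w}.$$

Grouped by $v$, the sum $\Lambda$ is a martingale with $L$ differences, each of $L^q$ norm at most $C\sqrt{qw}$. Hence $\|\Lambda\|_q\le Cq\sqrt{Lw}$. Since $\lambda_t-\lambda_{t-1}=Y_t-Y_{t-1}$, both bounds follow.

*Cumulative controllers.* Let $I'$ be the $L$ slots preceding $I$, and put $N_t=|W_t\cap I|$. Set

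$$\lambda_t=\sum_{u\in I}\eta_u-\frac{N_t}{L}\sum_{u\in I'}\eta_u.$$

Again $\mathbb E[\lambda_tG_0]=\alpha_1-\alpha_2$. The quantity $\mathbb E[\eta_uG]$ is zero for $u\notin W_t$, and takes one common value for $u\in W_t$.

The coefficients of $\lambda_t$ sum to zero over $W_t$. This is clear if $N_t=0$, and otherwise it holds because $W_t\supseteq I'$. So $\mathbb E[\lambda_tG]=0$, and (10) follows. The norm bounds hold because $N_t$ is nondecreasing and lies in $[0,L]$. ∎

### Step 3: Summation by parts

Sum (10) over $I$, substitute $y(t)=E(t+1)-E(t)-\delta(t)$, and sum by parts. This gives

$$\begin{aligned}L|\alpha_1-\alpha_2|\le\ &\mathbb E\Big[|\lambda_{t_0}|E(t_0)+|\lambda_{t_0+L-1}|E(t_0+L)+\sum_{t=t_0+1}^{t_0+L-1}|\lambda_t-\lambda_{t-1}|E(t)\Big]\\&+\sum_{t\in I}\mathbb E|\lambda_t\delta(t)|.\end{aligned}\tag{11}$$

From now on, let $q=\log L$. If $0\le X\le CL$, Hölder's inequality and $L^{1/q}=e$ give

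$$\mathbb E[|Z|X]\le\|Z\|_q\,(CL)^{1/q}(\mathbb EX)^{1-1/q}\le C\|Z\|_q\,(\mathbb EX+L^{-2}).\tag{12}$$

*Convergence time.* Take $t_0=L$, so that $E(t)\le2\bar aL$ in (11). Put $\Gamma=1+\max_{L\le T\le2L}T\Delta(T)$. Applying (12) and Lemma 5 to every term of (11) yields

$$L\le C(\mathsf A_q+\mathsf V_q)\,\Gamma.$$

For a general controller, choose $w=\lceil\sqrt L\rceil$. Then $\mathsf A_q+\mathsf V_q\le CL^{3/4}\log L$, so $\Gamma\ge cL^{1/4}/\log L$. For a cumulative controller, $\Gamma\ge c\sqrt{L/\log L}$. For large $L$, the additive $1$ in $\Gamma$ is negligible. This proves (a) and the first bound in (c).

*Storage.* Now suppose $E(t)\le B$. For every block with $t_0\ge L$, (11) and (12) give

$$L|\alpha_1-\alpha_2|\le2B(\mathsf A_2+\mathsf V_2)+C\mathsf A_q\Big(\sum_{t\in I}\mathbb E|\delta(t)|+\frac1L\Big).\tag{13}$$

For a general controller, take $w=\lceil C_1B^2\rceil$ and $L=w^2$, so that $\mathsf A_2+\mathsf V_2\le CL/\sqrt w$. For a cumulative controller, take $L=\lceil C_1B^2\rceil$, so that $\mathsf A_2+\mathsf V_2\le C\sqrt L$. In both cases, a large constant $C_1$ makes the first term on the right of (13) at most half of the left side. It also makes the term $1/L$ negligible. Therefore

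$$\frac1L\sum_{t\in I}\mathbb E|\delta(t)|\ge\begin{cases}\dfrac{c}{w^{3/2}\log w}\ge\dfrac{c'}{B^3\log B}&\text{in general},\\[3mm] \dfrac{c}{\sqrt{L\log L}}\ge\dfrac{c'}{B\sqrt{\log B}}&\text{for cumulative controllers.}\end{cases}$$

Sum over the blocks with $t_0=L,2L,\dots$ that end before $T$. Then apply Lemma 5, divide by $T$, and let $T\to\infty$. This proves (b) and the second bound in (c). ∎
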